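# Transfer of Fairness across Domains without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

*Does a fairness guarantee for every classifier in a class require uniform convergence over that class?* Schumann et al. (2019) bounded the unfairness of a classifier in a target domain by its unfairness in a source domain, plus empirical divergences between the domains, a joint error term, and a VC-dimension term. Their proof rests on Vapnik–Chervonenkis theory.

We prove their theorem in a few lines by applying Hoeffding's inequality to one function, chosen before the samples are drawn. The conclusion is also stronger: the VC dimension disappears, and the hypothesis space can be arbitrary. The argument covers both equal opportunity and equalized odds.

## 1 Introduction

A classifier is often audited on one population and then used on another. An income predictor may have equal false positive rates for men and women in one census, and we would like to know how far apart those rates can be in the next. Schumann et al. [10] gave an answer in terms of samples. If each group looks similar in the source sample and the target sample, then with high probability no classifier in the hypothesis space $\mathcal H$ is much less fair in the target than in the source.

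Their proof has two parts.

**Comparing populations:** The fairness gap is rewritten as a sum of classification errors, using the assumption that $\mathcal H$ is closed under complements. A domain adaptation argument is then applied to each error.

**Passing to samples:** Population divergences are replaced by empirical ones through a lemma of Ben-David et al. [1]. This is the substantial step. It relies on the VC uniform convergence theorem, and so on symmetrization and the Sauer–Shelah lemma. It also needs a bound on the capacity of the disagreement class $\mathcal H\Delta\mathcal H$ in terms of that of $\mathcal H$.

This machinery can be avoided. The change in a classifier's error rates between domains is a population quantity, so a classifier with nearly the largest change can be selected without seeing any data. The proposed bound on the change is the same for all classifiers. It is therefore enough to prove it for that one. Our contributions are:

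1. **A short proof:** We prove the main theorem of [10], on equal opportunity, with a four-line chain of inequalities. The only concentration result used is Hoeffding's bound for coin flips, whose proof we include.
2. **A stronger bound:** The sampling term is $O(\sqrt{\log(2/\delta)/m})$ for every hypothesis space, symmetric or not, of finite or infinite VC dimension.
3. **The companion theorems:** The same proof gives the equalized odds bound of [10]. A small refinement gives both of its Rademacher bounds with the Rademacher terms deleted.

## 2 Related Work

The proof takes an observation from stochastic optimization and applies it to a domain adaptation bound.

**Domain Adaptation.** Ben-David et al. [1] developed the $\mathcal H\Delta\mathcal H$-divergence and its finite-sample analysis, building on Kifer et al. [6]. Redko et al. [9] survey this theory and present the bound with its VC term. We keep one idea from [1], which is to compare a classifier with a reference hypothesis $g^*$ through their disagreement function.

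**Stochastic Optimization.** It is well known that an empirical optimum is an optimistic estimate of the population optimum, as one sees by evaluating the empirical objective at a population optimizer. Mak et al. [7] use this fact in expectation. Guigues et al. [3, Proposition 1, inequality (5)] give a dimension-free high-probability form. It is also the easy half of the usual analysis of empirical risk minimization; see the discussion by Zeng and Lam [11, Section 3]. That idea is not ours. Our contribution is to show that it suffices for the theorems of [10].

**Fairness under Distribution Shift.** The two fairness criteria are due to Hardt et al. [4]. The closest work is [10], whose setting and statements we follow. Chen et al. [2] bound fairness violations under bounded shifts. Pham et al. [8] bound them by Jensen–Shannon distances between distributions conditioned on group and label. Those bounds compare populations group by group, as does our elementary inequality (1). They are stated for population distances, and so do not give the empirical bound considered here. We know of no earlier proof of that bound that avoids uniform convergence.

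## 3 Problem Formulation

We use the setting of [10] with lighter notation. An example has features $Z$, a sensitive attribute $A\in\{0,1\}$, and a label $Y=f(Z)\in\{0,1\}$, where $f$ is the true labeling function. The attribute may have different meanings in the two domains.

Let $S_\alpha^l$ and $T_\alpha^l$ be the source and target distributions of $Z$ given $A=\alpha$ and $Y=l$. We call these distributions *quadrants*. Under both $S_\alpha^l$ and $T_\alpha^l$ we have $f=l$ almost surely. We write $Pg=\mathbb E_{Z\sim P}[g(Z)]$. A hypothesis space $\mathcal H$ is a nonempty set of measurable $\{0,1\}$-valued functions. Logarithms are natural.

The source distances from *equal opportunity* and from *equalized odds* are

$$
\Delta_{EOp_S}(g)=|S_0^0g-S_1^0g|,\qquad
\Delta_{EO_S}(g)=|S_0^0g-S_1^0g|+|S_0^1g-S_1^1g|,
$$

and the target distances are defined in the same way. For the income predictor, the first is the gap between the groups' false positive rates. The second adds the gap between their false negative rates.

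Define the *drift* of $g$ on label $l$ by

$$
\rho^l(g)=\sum_{\alpha\in\{0,1\}}|T_\alpha^lg-S_\alpha^lg|\in[0,2].
$$

Since $\big||a-b|-|a'-b'|\big|\le|a-a'|+|b-b'|$, we have

$$
|\Delta_{EOp_T}(g)-\Delta_{EOp_S}(g)|\le\rho^0(g),\qquad
|\Delta_{EO_T}(g)-\Delta_{EO_S}(g)|\le\rho^0(g)+\rho^1(g).\tag{1}
$$

It remains to bound the drift in terms of samples.

## 4 Dimension-Free Bounds on Fairness in the Target Domain

For each quadrant $P$, let $\hat P$ be the empirical distribution of $m\ge1$ independent draws from $P$. Samples from different quadrants may depend on one another.

Let $\mathcal H\Delta\mathcal H=\{h\oplus h':h,h'\in\mathcal H\}$, where $\oplus$ is exclusive or. The empirical $\mathcal H\Delta\mathcal H$-divergence between matching quadrants is

$$
\hat d_\alpha^{\,l}=2\sup_{u\in\mathcal H\Delta\mathcal H}|\hat T_\alpha^lu-\hat S_\alpha^lu|.
$$

In [10] this is written $\hat d_{\mathcal H\Delta\mathcal H}(\mathcal U_{T_\alpha^l},\mathcal U_{S_\alpha^l})$, and the sample size is written $m'$.

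Fix any $g^*\in\mathcal H$ that does not depend on the samples, and put

$$
\lambda_\alpha^l=S_\alpha^l|g^*-f|+T_\alpha^l|g^*-f|.
$$

Schumann et al. take $g^*$ to minimize the sum of the source and target population errors, which is one such choice.

**Theorem 1.** *Let $\mathcal H$ be any hypothesis space and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal H$ satisfies*

$$
|\Delta_{EOp_T}(g)-\Delta_{EOp_S}(g)|\le\sum_{\alpha}\Big(\tfrac12\hat d_\alpha^{\,0}+\lambda_\alpha^0\Big)+5\sqrt{\frac{\log(8/\delta)}{2m}}.\tag{2}
$$

*In particular, if $\mathcal H$ has VC dimension $d$, then on the same event every $g\in\mathcal H$ satisfies*

$$
\Delta_{EOp_T}(g)\le\Delta_{EOp_S}(g)+\tfrac12\hat d_0^{\,0}+\tfrac12\hat d_1^{\,0}+8\sqrt{\frac{2d\log(2m)+\log(2/\delta)}{m}}+\lambda_0^0+\lambda_1^0.\tag{3}
$$

Inequality (3) is Theorem 1 of [10], with the same constants and quantifiers. To prove it, we take a classifier $h$ of nearly maximal drift and apply Hoeffding's inequality to the single function $h\oplus g^*$. All proofs are in Appendix B.

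The difference between (2) and (3) matters at moderate sample sizes. For $m=1000$ and $\delta=0.05$, the square-root term in (2) is about $0.25$. The one in (3) exceeds $1$ for every $d\ge1$.

The richness of $\mathcal H$ still affects both bounds through $\hat d$. If $\mathcal H\Delta\mathcal H$ can separate a source sample from the matching target sample, their empirical divergence is $2$, even when the populations coincide. Theorem 1 shows that no further complexity penalty is needed. As in [10], the source distance $\Delta_{EOp_S}(g)$ is a population quantity, and estimating it is a separate task.

For equalized odds, the positive quadrants enter as well.

**Theorem 2.** *Let $\mathcal H$ be any hypothesis space and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal H$ satisfies*

$$
|\Delta_{EO_T}(g)-\Delta_{EO_S}(g)|\le\sum_{\alpha,l}\Big(\tfrac12\hat d_\alpha^{\,l}+\lambda_\alpha^l\Big)+9\sqrt{\frac{\log(16/\delta)}{2m}}.\tag{4}
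$$

*If $\mathcal H$ has VC dimension $d$, the last term is at most $16\sqrt{(2d\log(2m)+\log(2/\delta))/m}$.*

This contains Theorem 2 of [10]. The Rademacher versions are treated in Appendix A.

## 5 Conclusion

The fairness transfer bounds of Schumann et al. hold simultaneously for all classifiers, but proving them requires concentration for only one function. The classifier with nearly the largest drift is determined by the populations, so it can be fixed in advance. This removes uniform convergence from the proofs and the explicit complexity terms from the bounds.

## References

[1] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

[2] Y. Chen, R. Raab, J. Wang, and Y. Liu. Fairness transferability subject to bounded distribution shift. *NeurIPS*, 2022. arXiv:2206.00129.

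[3] V. Guigues, A. Juditsky, and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592, 2016.

[4] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] D. Kifer, S. Ben-David, and J. Gehrke. Detecting change in data streams. *VLDB*, 2004.

[7] W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

[8] T.-H. Pham, X. Zhang, and P. Zhang. Fairness and accuracy under domain generalization. *ICLR*, 2023. arXiv:2301.13323.

[9] I. Redko, E. Morvant, A. Habrard, M. Sebban, and Y. Bennani. A survey on domain adaptation theory: learning bounds and theoretical guarantees. arXiv:2004.11829, 2020.

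[10] C. Schumann, X. Wang, A. Beutel, J. Chen, H. Qian, and E. H. Chi. Transfer of machine learning fairness across domains. arXiv:1906.09688, 2019.

[11] Y. Zeng and H. Lam. Generalization bounds with minimal dependency on hypothesis class via distributionally robust optimization. *NeurIPS*, 2022. arXiv:2106.11180.

## A Rademacher Complexity

Theorems 3 and 4 of [10] replace the VC term by a sum of nonnegative Rademacher complexities plus $C\sqrt{\log(2/\delta)/(2m)}$. The constant is $C=6$ for equal opportunity and $C=12$ for equalized odds. To reach these constants we sharpen the sampling term. Theorems 1 and 2 do not depend on this refinement.

**Theorem 3.** *Let $\mathcal H$ be any hypothesis space, let $L\subseteq\{0,1\}$ be nonempty, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal H$ satisfies*

$$
\sum_{l\in L}\rho^l(g)\le\sum_{l\in L}\sum_\alpha\Big(\tfrac12\hat d_\alpha^{\,l}+\lambda_\alpha^l\Big)+4|L|\sqrt{\frac{\log(1/\delta)}{2m}}.
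$$

By (1), the cases $L=\{0\}$ and $L=\{0,1\}$ give those two theorems with constants $4$ and $8$ and no Rademacher terms. The labels there are coded as $\pm1$, and the map $g\mapsto(1+g)/2$ converts the rates and errors to ours. The equal opportunity gap there is written without an absolute value. The drift $\rho^0$ bounds the change in this signed gap too.

## B Proofs

We include a proof of the one standard fact that we use.

**Lemma 1** (Hoeffding [5]). *Let $u$ be a fixed $\{0,1\}$-valued function, and let $X=\hat Pu-Pu$ for a sample of $m$ independent draws from $P$. For all $\theta\in\mathbb R$ and $t>0$,*

$$
\mathbb E\,e^{\theta X}\le e^{\theta^2/(8m)}\qquad\text{and}\qquad\Pr(|X|>t)\le2e^{-2mt^2}.
$$

*Proof.* Let $p=Pu$ and $\psi(s)=\log(1-p+pe^s)-ps$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(s)=q(1-q)\le\frac14$, where $q=pe^s/(1-p+pe^s)$. Hence $\psi(s)\le s^2/8$, and independence gives $\mathbb E\,e^{\theta X}=e^{m\psi(\theta/m)}\le e^{\theta^2/(8m)}$. Markov's inequality with $\theta=\pm4mt$ bounds each tail by $e^{-2mt^2}$. ∎

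### B.1 Bounds without VC Dimension

**Proof of Theorem 1.** Let $t=\sqrt{\log(8/\delta)/(2m)}$. The drift is bounded and does not depend on the samples. We can therefore fix, before sampling, an $h\in\mathcal H$ with $\rho^0(h)\ge\sup_{g\in\mathcal H}\rho^0(g)-t$. Put $u=h\oplus g^*$.

By Lemma 1 and a union bound, with probability at least $1-8e^{-2mt^2}=1-\delta$ we have $|\hat Pu-Pu|\le t$ for all four $P\in\{S_0^0,S_1^0,T_0^0,T_1^0\}$. On this event, every $g\in\mathcal H$ satisfies

$$
\begin{aligned}
\rho^0(g)&\le t+\sum_\alpha|T_\alpha^0h-S_\alpha^0h|\\
&\le t+\sum_\alpha\big(|T_\alpha^0u-S_\alpha^0u|+\lambda_\alpha^0\big)\\
&\le5t+\sum_\alpha\big(|\hat T_\alpha^0u-\hat S_\alpha^0u|+\lambda_\alpha^0\big)\\
&\le5t+\sum_\alpha\big(\tfrac12\hat d_\alpha^{\,0}+\lambda_\alpha^0\big).
\end{aligned}
$$

The first line is the choice of $h$. The second holds because $|h-u|=g^*=|g^*-f|$ wherever $f=0$. The third uses the four deviation bounds, and the fourth uses $u\in\mathcal H\Delta\mathcal H$.

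Together with (1), this proves (2). Since $\log(8/\delta)\le3\log(2/\delta)$ and $5\sqrt{3/2}<8$, we have $5t\le8\sqrt{\log(2/\delta)/m}$, and (3) follows. ∎

**Proof of Theorem 2.** Take any $h\in\mathcal H$ and put $u=h\oplus g^*$. Wherever $f=l$ we have $|(h\oplus l)-u|=|g^*-f|$. Since $h\oplus l$ is either $h$ or $1-h$, it follows that

$$
|T_\alpha^lh-S_\alpha^lh|=|T_\alpha^l(h\oplus l)-S_\alpha^l(h\oplus l)|\le|T_\alpha^lu-S_\alpha^lu|+\lambda_\alpha^l.\tag{5}
$$

Now let $t=\sqrt{\log(16/\delta)/(2m)}$, and fix $h$ before sampling so that it maximizes $\rho^0+\rho^1$ to within $t$. By Lemma 1, with probability at least $1-16e^{-2mt^2}=1-\delta$ we have $|\hat Pu-Pu|\le t$ for all eight quadrants $P$. On this event, (5) gives for every $g\in\mathcal H$

$$
\rho^0(g)+\rho^1(g)\le t+\sum_{\alpha,l}\big(|T_\alpha^lu-S_\alpha^lu|+\lambda_\alpha^l\big)\le9t+\sum_{\alpha,l}\big(\tfrac12\hat d_\alpha^{\,l}+\lambda_\alpha^l\big).
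$$

Together with (1), this proves (4). The last claim follows from $\log(16/\delta)\le4\log(2/\delta)$ and $9\sqrt2<16$. ∎

### B.2 Bounds without Rademacher Complexity

We replace the union bound by convexity, a device from [5, Section 5], and the near-maximizer by a limit.

**Proof of Theorem 3.** Sums over $(\alpha,l)$ run over $\{0,1\}\times L$. Put

$$
k=4|L|,\qquad t=\sqrt{\frac{\log(1/\delta)}{2m}},\qquad\rho=\sum_{l\in L}\rho^l,\qquad B=\sum_{\alpha,l}\big(\tfrac12\hat d_\alpha^{\,l}+\lambda_\alpha^l\big).
$$

Fix $h\in\mathcal H$ and put $u=h\oplus g^*$. Let $s_\alpha^l\in\{\pm1\}$ be the sign of $T_\alpha^lu-S_\alpha^lu$, taken to be $1$ at zero. These signs do not depend on the samples. Let $W$ be the average of the $k$ random variables

$$
s_\alpha^l(T_\alpha^lu-\hat T_\alpha^lu)\qquad\text{and}\qquad s_\alpha^l(\hat S_\alpha^lu-S_\alpha^lu).
$$

By (5),

$$
\rho(h)\le\sum_{\alpha,l}\big(s_\alpha^l(\hat T_\alpha^lu-\hat S_\alpha^lu)+\lambda_\alpha^l\big)+kW\le B+kW.
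$$

Lemma 1 and convexity of the exponential give $\mathbb E\,e^{\theta W}\le e^{\theta^2/(8m)}$. Markov's inequality with $\theta=4mt$ then gives $\Pr(W>t)\le\delta$. So for each fixed $h$ there is an event $G_h$, of probability at least $1-\delta$, on which $\rho(h)\le B+kt$.

Choose $h_1,h_2,\ldots$ with $\rho(h_n)\to\sup_{\mathcal H}\rho$. The event $\bigcap_N\bigcup_{n\ge N}G_{h_n}$ is a decreasing intersection of events of probability at least $1-\delta$, so it has probability at least $1-\delta$. On it, $\rho(h_n)\le B+kt$ for infinitely many $n$, and hence $\sup_{\mathcal H}\rho\le B+kt$. ∎
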